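\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\imag}{Im}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Ah}{\widehat{A}}

\title{Sparse 2D Eigenvalue Problems: Global Optimization and Validation in Nearly Linear Time for Bounded Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ and $C$ be $n\times n$ Hermitian matrices of norm at most one, given with a tree decomposition of width $w$ of their joint sparsity graph. We show that the global maximum and minimum on $[-1,1]$ of any eigencurve of $A-\mu C$ can be enclosed to absolute accuracy $\epsilon$ in an expected number $nw^{\omega-1}\operatorname{polylog}(n/\epsilon)$ of bit operations. Here $\omega=3$ for classical matrix multiplication, and $\omega=2.372$ is admissible. The algorithm is randomized, but its output is always correct, and it needs no convexity, spectral gap or initial guess. The same bound holds for a validated distance to instability and for the numerical radius. It is nearly linear for fixed bandwidth and, with fast matrix multiplication, subquadratic for planar graphs and three-dimensional grids. The results are complexity bounds; no implementation is reported.
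\end{abstract}

\section{Introduction}

For Hermitian $A,C\in\mathbb{C}^{n\times n}$ with $C$ indefinite, the 2D eigenvalue problem (2DEVP) of Su, Lu and Bai \cite{I} asks for $\mu,\lambda\in\mathbb{R}$ and $x\in\mathbb{C}^n$ with
\begin{equation}\label{eq:2d}
(A-\mu C)x=\lambda x,\qquad x^HCx=0,\qquad x^Hx=1.
\end{equation}
Let $\lambda_1(\mu)\ge\dots\ge\lambda_n(\mu)$ be the eigenvalues of $A-\mu C$. Every local extremum of one of these eigencurves is a 2D-eigenvalue $(\mu,\lambda)$. Applications call for the global extremum. The main example is the distance to instability (DTI) of a stable matrix $\Ah$,
\begin{equation}\label{eq:beta}
\beta(\Ah)=\min_{\mu\in\mathbb{R}}\sigma_{\min}(\Ah-\ii\mu I),
\end{equation}
which is the minimum of a nonconvex eigencurve in the middle of the spectrum.

Lu, Su and Bai \cite{II} solve \eqref{eq:2d} by a Rayleigh quotient iteration, the 2DRQI. Its steps are sparse linear solves, and it converges locally quadratically to nonsingular solutions \cite{III}. Like the Newton method \cite{FS} and the subspace method \cite{KMMM}, it does not tell whether a computed DTI is the global minimum. The DTI algorithm of \cite{II} therefore ends with a validation step, which its authors have to omit for large matrices because of its cost.

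The standard global test is due to Byers \cite{Byers} and underlies the level-set method of Boyd and Balakrishnan \cite{BB}; see \cite{NP} for a recent survey. It looks for imaginary eigenvalues of a Hamiltonian matrix and takes $O(n^3)$ operations with classical dense methods. Sparse variants \cite{Kressner} and global methods based on support functions \cite{MYK} have, to our knowledge, no subquadratic bound that is polylogarithmic in the accuracy. Exact algebra does not give one either, since the coefficients of the determinant of a tridiagonal pencil can already occupy order $n^2$ bits. For the eigenvalues of a single Hermitian tridiagonal matrix, nearly linear arithmetic cost is known \cite{GE,Sobczyk}. Those methods rely on interlacing, which is lost for an indefinite pencil.

In this paper we show that the global problem can be solved in
\begin{equation}\label{eq:cost}
\Ot(nw^{\omega-1})\quad\text{expected bit operations}
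\end{equation}
for pairs of treewidth $w$, under the conventions below. Our main result, Theorem~\ref{thm:inertia}, computes the inertia of $A-\mu C$, up to a shift by $\pm\epsilon I$, for \emph{all} $\mu\in[-1,1]$ at this cost. For bandwidth $w$ and $\omega=3$, this is the cost of a banded factorization at \emph{one} value of $\mu$, up to logarithmic factors. From it we obtain the global extrema of every eigencurve, a validated DTI and the numerical radius. With additional factors of $\log(1/\beta(\Ah))$, the method also gives a stability test and the $H_\infty$ norm of a system with at most $w$ inputs and outputs. Apart from logarithms, \eqref{eq:cost} reads as follows.
\begin{center}
\begin{tabular}{l|ccc}
sparsity pattern & $w$ & $\omega=3$ & $\omega=2.372$\\ \hline
fixed bandwidth or treewidth & $O(1)$ & $n$ & $n$\\
planar graph & $O(n^{1/2})$ & $n^2$ & $n^{1.69}$\\
three-dimensional grid & $O(n^{2/3})$ & $n^{7/3}$ & $n^{1.92}$
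\end{tabular}
\end{center}

The key is an approximation theorem for the 2D Rayleigh quotients of \cite{II}. If $m$ unknowns are coupled to the others through $b$ unknowns, then $[-1,1]$ can be cut into $\Ot(1+m/b)$ intervals, on each of which a quotient of order $\Ot(b)$ can replace them. Several other ingredients are borrowed. Projection along a dissection tree is the idea of multilevel substructuring \cite{BL}. Local bases on an adaptively divided parameter domain are used in $hp$ reduced basis methods \cite{EPR}. The separation of near and far points comes from the fast multipole method \cite{GR}, and Moroz \cite{Moroz} used piecewise polynomials to avoid long numbers in polynomial computations.

Section~\ref{sec:rq} proves the approximation theorem. Section~\ref{sec:alg} derives the algorithm, and Section~\ref{sec:an} analyzes its error and cost. Applications follow in Section~\ref{sec:app}, examples in Section~\ref{sec:ex}, and final remarks in Section~\ref{sec:con}.

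\paragraph{Conventions.}
We assume $\|A\|,\|C\|\le1$ in the spectral norm and $\mu\in[-1,1]$; $C$ need not be indefinite. Larger norms and intervals are handled by scaling, and the scale enters the cost only through its logarithm. The graph of $(A,C)$ joins $i\ne j$ if $a_{ij}\neq0$ or $c_{ij}\ne0$. It is given with a tree decomposition having at most $n$ bags of at most $w+1$ vertices, where $1\le w\le n$. Entries are given in binary, and only polylogarithmically many leading bits are read. We fix $\omega\le3$ larger than the exponent of matrix multiplication, which is below $2.372$ \cite{ADV}. Tolerances lie in $(0,1/2]$, and $\Ot$ hides fixed powers of the logarithms of $n$ and of their reciprocals. ``Computed in time $T$'' means that a randomized algorithm always returns a correct answer and uses $T$ bit operations in expectation.

\section{2D Rayleigh quotient on an interval}\label{sec:rq}

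We first shift the pencil off the real axis, so that every projection of it is invertible, and then study how small a projection can be. Let $\delta\le1/2$ be a power of two, and put
\[
M(\mu)=A-\mu C+\ii\delta I,\qquad K=3/\delta .
\]
Then $\|M(\mu)\|\le3$. Call $N$ \emph{dissipative} if $\imag x^HNx\ge\delta\|x\|^2$ for all $x$. The eigenvalues of such a matrix lie in the upper half plane. Let $\ell(N)$ be the sum of their principal logarithms, with $\ell=0$ for an empty matrix. Our target is
\begin{equation}\label{eq:f}
f(\mu)=\ell(M(\mu))=\sum_{j=1}^n\log(\lambda_j(\mu)+\ii\delta),
\end{equation}
whose imaginary part is $\pi$ times a smoothed count of the negative eigenvalues.

\begin{lemma}\label{lem:diss}
Let $N,N'$ be dissipative of the same order, and let $S$ be the Schur complement of a principal block $N_{11}$ in $N$.
\begin{itemize}
\item[(a)] $\|N^{-1}\|\le1/\delta$. The matrix $S$ is dissipative, and so is $V^HNV$ for orthonormal $V$.
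\item[(b)] $\ell(N)=\ell(N_{11})+\ell(S)$.
\item[(c)] $|\ell(N)-\ell(N')|\le\|N-N'\|_*/\delta$, where $\|\cdot\|_*$ is the trace norm.
\end{itemize}
\end{lemma}
\begin{proof}
We have $y^HSy=x^HNx$ for $x=(-N_{11}^{-1}N_{12}y,\,y)$, and $\|x\|\ge\|y\|$. The rest of (a) is immediate. The two sides of (b) are continuous logarithms of $\det N$ on the convex set of dissipative matrices, and they agree at $\ii I$. For (c), integrate $d\ell=\tr(N^{-1}dN)$ along a segment.
\end{proof}

\begin{definition}\label{def:resp}
For disjoint index sets $D$ and $B$, let $M_D(\mu)$ and $F(\mu)$ be the $(D,D)$ and $(D,B)$ blocks of $M(\mu)$. The \emph{response} of $D$ to $B$ is $X=M_D^{-1}F$. For an orthonormal $V$ with rows indexed by $D$, put
\[
M_V=V^HM_DV,\qquad X_V=VM_V^{-1}V^HF .
\]
\end{definition}

After extending $V$ by zero rows, $M_V$ is the shifted pencil of the 2D Rayleigh quotient (2DRQ) $(V^HAV,V^HCV)$. Note that $\|F\|\le2$, that $\|X\|\le2/\delta$, and that the $(B,D)$ block of $M$ is $F^H$. The next statement is C\'ea's lemma.

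\begin{lemma}\label{lem:cea}
If $V,W$ are orthonormal and $\Span V\subseteq\Span W$, then at every $\mu$
\[
\|X_W-X_V\|_F\le K\|(I-VV^H)X_W\|_F .
\]
\end{lemma}
\begin{proof}
Let $x$ and $e$ be corresponding columns of $X_W$ and $X_W-X_V$. Then $V^HM_De=0$ and $e-(I-VV^H)x\in\Span V$. Hence $\delta\|e\|^2\le|e^HM_De|\le3\|(I-VV^H)x\|\,\|e\|$.
\end{proof}

Write $\|X\|_J=(\int_J\|X(\mu)\|_F^2\,d\mu)^{1/2}$ for an interval $J$ of length $|J|$. The poles of $X$ may lie on both sides of the real axis and may be defective. Nevertheless, one list of real points controls the dimension needed on every interval.

\begin{theorem}\label{thm:dim}
Let $X$ be the response of $D$ to $B$, where $|D|=m$ and $|B|\le b$. There are real numbers $t_1,\dots,t_s$, $s\le m$, with the following property. For every integer $L\ge1$ and every interval $J\subseteq[-1,1]$ with midpoint $c$, there is an orthogonal projector $\Pi$, independent of $\mu$, such that
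\begin{equation}\label{eq:dim}
\operatorname{rank}\Pi\le2bL+\#\{j:|t_j-c|<|J|\},\qquad
\|(I-\Pi)X\|_J\le K\sqrt m\,2^{-L}.
\end{equation}
If $|J|\le\delta$, rank $2bL$ suffices.
\end{theorem}
\begin{proof}
Let $\mathcal K$ be the span of the rows of $X$ in the space of square integrable row-vector functions on $[-1,1]$, and let $s=\dim\mathcal K$. With $C_D$ the $(D,D)$ block of $C$, we have for real $c$
\begin{equation}\label{eq:res}
X(\mu)=(\mu-c)M_D(c)^{-1}C_DX(\mu)+M_D(c)^{-1}F(\mu).
\end{equation}
Taking $c=0$ shows that $\mathcal K\subseteq\mu\mathcal K+\mathcal P$, where $\mathcal P$ is the space of row-vector polynomials of degree at most one. Since $\dim\mathcal P\le2b$,
\begin{equation}\label{eq:almost}
\dim(\mathcal K+\mu\mathcal K)\le s+2b .
\end{equation}

Let the rows $q_j$ of $Q(\mu)$ be an orthonormal basis of $\mathcal K$, chosen so that the Hermitian matrix $\int_{-1}^1\mu QQ^Hd\mu$ equals $T=\diag(t_1,\dots,t_s)$. Then $X=YQ$ with a constant matrix $Y$. Since $YY^H=\int_{-1}^1XX^Hd\mu$, we have $\|Y\|\le2\sqrt2/\delta\le K$.

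The rows of $(\mu I-T)Q$ belong to $\mathcal K+\mu\mathcal K$ and are orthogonal to $\mathcal K$. By \eqref{eq:almost}, they span a space of dimension at most $2b$. Thus there are a function $\Phi(\mu)$ with $2b$ rows and constant row vectors $z_j$ such that
\[
(\mu-t_j)q_j(\mu)=z_j\Phi(\mu),\qquad j=1,\dots,s .
\]
Call $j$ \emph{far} if $|t_j-c|\ge|J|$. In that case $\rho_j=(\mu-c)/(t_j-c)$ has modulus at most $1/2$ on $J$. As $\mu-t_j=(c-t_j)(1-\rho_j)$, the geometric sum gives
\[
q_j(\mu)=-\sum_{l=0}^{L-1}\frac{z_j}{(t_j-c)^{l+1}}\,(\mu-c)^l\Phi(\mu)+\rho_j^Lq_j(\mu).
\]
Let $Z_l$ be the $s\times2b$ matrix with rows $z_j/(t_j-c)^{l+1}$ for far $j$ and zero rows otherwise. Let $\mathcal S$ be spanned by the columns of $Z_0,\dots,Z_{L-1}$ and by the coordinate vectors of the indices that are not far. Then $Q=Q_0+Q_1$, where the columns of $Q_0$ lie in $\mathcal S$ and the nonzero rows of $Q_1$ are the $\rho_j^Lq_j$ with $j$ far. So $\|Q_1\|_J\le\sqrt s\,2^{-L}$, and the projector onto $Y\mathcal S$ satisfies \eqref{eq:dim}.

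If $|J|\le\delta$, then $\|(\mu-c)M_D(c)^{-1}C_D\|\le1/2$ on $J$. Iterating \eqref{eq:res} gives $L$ terms with columns in a fixed space of dimension at most $2bL$, and a remainder of norm at most $2^{-L}\|X\|_J\le K\sqrt m\,2^{-L}$.
\end{proof}

The $t_j$ are analogues of Gaussian quadrature nodes. They occur only in the analysis and are never computed.

\section{Multilevel 2D Rayleigh quotients}\label{sec:alg}

Theorem~\ref{thm:dim} suggests merging small sets of unknowns into larger ones while shortening the parameter intervals, so that the order of the 2DRQs stays bounded. We now derive such a method for approximating $f$.

We begin with nested dissection. For any vertex set $D$, some bag meets $D$ in a set $P$ such that $D\setminus P$ splits into two mutually nonadjacent parts of size at most $2|D|/3$ \cite{RS}. Start with all vertices and recurse on the nonempty parts, taking $P=D$ once $|D|\le w+1$. Restricting the decomposition to each part and removing redundant bags makes the total time $\Ot(nw)$.

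The result is a binary tree of height $h=O(\log n)$, with sets $P_v\subseteq D_v$ at its nodes. The sets $D_v$ at one depth are disjoint, so the number of nodes is $\nu=O((n/w)\log n)$. Let $B_v$ be the union of the $P_u$ over the proper ancestors $u$ of $v$. Then $B_v$ contains all neighbors of $D_v$ outside $D_v$, and
\[
|P_v|+|B_v|\le b:=(h+1)(w+1),\qquad B_u=P_v\cup B_v\quad\text{for each child $u$ of $v$}.
\]
At node $v$ we use Definition~\ref{def:resp} with $(D,B)=(D_v,B_v)$, and write $X_v$ for the response.

For a target accuracy $\epsilon$, set
\begin{equation}\label{eq:par}
\Lambda=\frac{(2\nu+1)n}{\delta},\qquad
\tau=\frac{\epsilon^2}{32\Lambda\nu nK^3},\qquad
\tau_v=\tau\,(8K^3)^{-\operatorname{depth}(v)} .
\end{equation}
Let $L$ be the least integer with $K\sqrt n\,2^{-L}\le\min_v\tau_v/4$, and let $r=(2L+1)b$. Then $L=O(\log n\log(n/(\delta\epsilon)))$ and $r=\Ot(w)$.

An interval is \emph{dyadic} if it arises from $[-1,1]$ by repeated bisection. Each node $v$ receives a dyadic partition $\mathcal J_v$ and, on each of its intervals, an orthonormal $V_v$ with rows indexed by $D_v$ and at most $r$ columns. Given these for the children $u,u'$ of $v$, take an interval $J$ on which both bases are constant and put
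\[
W_v=\diag(V_u,V_{u'},I_{P_v}),
\]
omitting absent children. Form the Gramian
\begin{equation}\label{eq:gram}
G=\int_J\widehat X\widehat X^Hd\mu,\qquad \widehat X=M_{W_v}^{-1}W_v^HF .
\end{equation}
From an approximate eigendecomposition of $G$, obtain an orthonormal $Z$ with at most $r$ columns and a number $\theta$ such that
\begin{equation}\label{eq:trunc}
\Big|\theta-\sum_{j>r}\lambda_j(G)\Big|\le\frac{\tau_v^2}4,\qquad
\big|\theta-\tr\big((I-ZZ^H)G\big)\big|\le\frac{\tau_v^2}4 .
\end{equation}
If $\theta\le\tau_v^2/2$, we accept $J$ and set $V_v=W_vZ$. Otherwise we bisect $J$. At the root, $V_v$ is empty. The approximation to $f$ is
\begin{equation}\label{eq:f0}
f_0(\mu)=\sum_v\big[\ell(M_{W_v}(\mu))-\ell(M_{V_v}(\mu))\big].
\end{equation}

\subsection{Algorithm outline}

Algorithm~\ref{alg:main} collects these steps.

\begin{algorithm}[ht]
\caption{Multilevel 2DRQ}\label{alg:main}
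\begin{algorithmic}[1]
\REQUIRE $(A,C)$, a tree decomposition, $\delta$, $\epsilon$.
\ENSURE a piecewise polynomial $\widetilde f$ with $|\widetilde f-f|\le\epsilon$ on $[-1,1]$.
\STATE build the dissection tree and fix the parameters \eqref{eq:par};
\FOR{each node $v$, children before parents}
\STATE queue the common refinement of the children's partitions ($[-1,1]$ at a leaf);
\WHILE{the queue is not empty}
\STATE remove an interval $J$ and assemble the 2DRQ on $\Span W_v\oplus\mathbb{C}^{B_v}$;
\STATE compute $Z,\theta$ satisfying \eqref{eq:trunc} (at the root, take $Z$ empty and $\theta=0$);
\IF{$\theta\le\tau_v^2/2$}
\STATE add $J$ to $\mathcal J_v$ and store the 2DRQ on $\Span V_v\oplus\mathbb{C}^{B_v}$;
\STATE expand $\ell(M_{W_v})$ and $\ell(M_{V_v})$ by Lemma~\ref{lem:dense}(a);
\ELSE
\STATE queue the two halves of $J$;
\ENDIF
\ENDWHILE
\ENDFOR
\RETURN the sum \eqref{eq:f0} of the expansions, converted to a piecewise polynomial.
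\end{algorithmic}
\end{algorithm}

The tall matrices $V_v,W_v$ are never formed. Since $D_u$ and $D_{u'}$ are nonadjacent, line 5 only copies blocks of the stored 2DRQs, or of the input at a leaf. Line 8 applies the congruence by $\diag(Z,I)$. All dense matrices therefore have order at most $2r+b$.

\subsection{Dense subproblems}\label{sec:dense}

We use two known randomized algorithms for $s\times s$ matrices of norm at most one. Each takes $s^\omega\operatorname{polylog}(s/\eta)$ bit operations.
\begin{itemize}
\item[(E1)] Given $N$, the algorithm of \cite{BGKS} returns, with probability at least $1-14/s$, a diagonal $\Delta$ and an invertible $Y$ with $\|N-Y\Delta Y^{-1}\|\le\eta$ and $\|Y\|\|Y^{-1}\|\le32s^{2.5}/\eta$.
\item[(E2)] Given a Hermitian $G$, the algorithm of \cite{Shah} returns, with probability at least $1/2$, a real diagonal $\Theta$ and a matrix $U$ with $\|G-U\Theta U^H\|\le\eta$ and $\|U^HU-I\|\le\eta$.
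\end{itemize}
These guarantees can be checked in the Frobenius norm, at the loss of a factor polynomial in $s$, by polylogarithmically many matrix products. The Newton--Schulz iteration supplies the inverses. We repeat any call that fails its check, so the outputs are always correct.

We also need a scalar observation. Suppose that
\begin{equation}\label{eq:d}
|d|\le2/\delta,\qquad|1-\mu d|\ge\delta/4\quad\text{on }[-1,1].
\end{equation}
Starting from any dyadic interval, bisect a piece $J$ with midpoint $c$ as long as $|J||d|>|1-cd|$. This condition means $|c-1/d|<|J|$. It holds for at most two dyadic intervals of each length, and for none of length at most $\delta^2/8$. We obtain $O(\log(1/\delta))$ pieces, on each of which the Taylor series of $\log(1-\mu d)$ and $(1-\mu d)^{-1}$ about $c$ converge with ratio at most $1/2$. We call them the \emph{Taylor pieces} of $d$.

\begin{lemma}\label{lem:dense}
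Let $A_0,C_0$ be Hermitian and $F_0,F_1$ rectangular, all of norm at most one and with dimensions at most $s$, where $s\ge28$. Put $M_0(\mu)=A_0-\mu C_0+\ii\delta I$. From approximations of these four matrices with error $\eta(\delta/s)^{c_0}$, where $c_0$ is an absolute constant, we can compute in time $\Ot(s^\omega)$:
\begin{itemize}
\item[(a)] a number $\alpha$ and numbers $d_1,\dots,d_s$ satisfying \eqref{eq:d} such that, on $[-1,1]$,
\[
\Big|\ell(M_0(\mu))-\alpha-\sum_j\log(1-\mu d_j)\Big|\le\eta;
\]
\item[(b)] the Gramian of $M_0(\mu)^{-1}(F_0-\mu F_1)$ on a given dyadic interval of length at least $\delta$, with error at most $\eta$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $N=M_0(0)^{-1}C_0$. Then $\|N\|\le1/\delta$, and $(I-\mu N)^{-1}=M_0(\mu)^{-1}M_0(0)$ has norm at most $2/\delta$. Pad $N$ with zeros to order $s$. By (E1), find $N'=Y\diag(d_j)Y^{-1}$ with $\|N'-N\|\le\eta_0$, where $\eta_0\le\delta/4$ is $\eta$ times a sufficiently large fixed power of $\delta/s$. Then
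\[
\|(I-\mu N')^{-1}\|\le4/\delta,\qquad
\|(I-\mu N')^{-1}-(I-\mu N)^{-1}\|\le8\eta_0/\delta^2 ,
\]
and \eqref{eq:d} follows. The segment $1-\mu d_j$ passes through $1$ and avoids $0$, so its principal logarithm is smooth in $\mu$.

The derivatives of $\ell(M_0(\mu))$ and $\sum_j\log(1-\mu d_j)$ are $-\tr(N(I-\mu N)^{-1})$ and the same expression in $N'$. They differ by $O(s\eta_0/\delta^3)$. Taking for $\alpha$ an approximation of $\ell(A_0+\ii\delta I)$, obtained from (E2), proves (a).

For (b), replace $N$ by $N'$. The Gramian becomes $Y\Gamma Y^H$, where
\[
\Gamma_{jk}=\int_J\frac{p_{jk}(\mu)}{(1-\mu d_j)(1-\mu\overline{d_k})}\,d\mu .
\]
Here $(p_{jk})=RR^H$ with $R=Y^{-1}M_0(0)^{-1}(F_0-\mu F_1)$, again with zero padding. The coefficients of these quadratic polynomials are found by matrix products. Each integral is evaluated in polylogarithmic time on the common refinement of the Taylor pieces of $d_j$ and $d_k$. The bound on $\|Y\|\|Y^{-1}\|$ shows that polylogarithmically many bits suffice throughout.
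\end{proof}

\section{Error and cost analysis}\label{sec:an}

We first bound the number of intervals, then the error, and finally pass from $f$ to the inertia. Define
\[
e_v(\mu)=\|(I-V_vV_v^H)X_{W_v}\|_F,\qquad g_v(\mu)=\|X_v-X_{W_v}\|_F .
\]
Thus $e_v$ is the error committed at $v$, and $g_v$ is the error inherited from its descendants. Both vanish at the root, where $B_v$ is empty. Below, $\|\cdot\|_2$ is the norm of $L^2[-1,1]$.

\begin{lemma}\label{lem:count}
Every interval in Algorithm~\ref{alg:main} has length at least $\delta$, and
\[
\|g_v\|_2\le\tau_v/4,\qquad\|e_v\|_2\le\sqrt{2/\delta}\,\tau_v .
\]
The total number of pairs $(v,J)$ examined is $\Ot(n/w)$.
\end{lemma}
\begin{proof}
We use induction from the leaves, where $g_v=0$. Let $u$ be a child of $v$. The rows indexed by $D_u$ of the equation defining $X_v$ give
\[
X_v(D_u,:)=X_u\begin{bmatrix}-X_v(P_v,:)\\ I\end{bmatrix},
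\]
and the last factor has norm at most $K$. Also $\|(I-V_uV_u^H)X_u\|_F\le e_u+g_u$. Lemma~\ref{lem:cea} therefore yields
\[
g_v\le K\|(I-W_vW_v^H)X_v\|_F\le K^2\sum_{u\text{ child of }v}(e_u+g_u).
\]
By induction $\|e_u\|_2+\|g_u\|_2\le K\tau_u$. Hence $\|g_v\|_2\le2K^3\tau_u=\tau_v/4$.

Take the points $t_j$ of Theorem~\ref{thm:dim} for $X_v$. Call an interval $J$ with midpoint $c$ \emph{crowded} if more than $b$ of them satisfy $|t_j-c|<|J|$. If $J$ is not crowded, or if $|J|=\delta$, the theorem gives a projector $\Pi$ of rank at most $r$ with
\[
\|(I-\Pi)X_{W_v}\|_J\le K\sqrt n\,2^{-L}+\|g_v\|_2\le\tau_v/2 .
\]
The Gramian of $X_{W_v}$ is $W_vGW_v^H$. By Ky Fan's principle, $\sum_{j>r}\lambda_j(G)\le\tau_v^2/4$, so $J$ is accepted by \eqref{eq:trunc}. Thus only crowded intervals longer than $\delta$ are bisected. In particular $|\mathcal J_v|\le2/\delta$. On each accepted interval, \eqref{eq:trunc} gives $\int_Je_v^2\le\tau_v^2$. This closes the induction.

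A point $t_j$ is counted by at most two dyadic intervals of a given length. So at most $2(|D_v|/b)\log_2(2/\delta)$ bisections occur at $v$. Every interior breakpoint of $\mathcal J_v$ comes from a bisection at $v$ or at a descendant. Hence
\[
|\mathcal J_v|\le1+2(h+1)\frac{|D_v|}{b}\log_2\frac2\delta .
\]
At most $2|\mathcal J_v|$ intervals are examined at $v$. Summing, with $\sum_v|D_v|\le(h+1)n$, gives the claim.
\end{proof}

\begin{theorem}\label{thm:logdet}
Algorithm~\ref{alg:main} computes, in time $\Ot(nw^{\omega-1})$, a piecewise polynomial $\widetilde f$ with $|\widetilde f-f|\le\epsilon$ on $[-1,1]$. It has $\Ot(n)$ dyadic pieces of degree $O(\log(n/(\delta\epsilon)))$. The hidden factors include powers of $\log(1/\delta)$.
\end{theorem}
\begin{proof}
\emph{Projection error.} Fix $\mu$, and follow a trial space through the algorithm. It starts as $\mathbb{C}^n$. When $v$ is processed, it changes from $\Span W_v\oplus\mathcal R$ to $\Span V_v\oplus\mathcal R$. Here $\mathcal R$ is spanned by the coordinates in $P_u$ for the other unprocessed nodes $u$, and by the bases of the maximal processed subtrees disjoint from $D_v$. The final space is $\{0\}$.

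The space $\mathcal R$ contains $\mathbb{C}^{B_v}$, and $D_v$ is coupled to it only through $B_v$. Eliminate the first summand from the compression of $M$, before and after the step. The two Schur complements on $\mathcal R$ are dissipative. They differ only in the $(B_v,B_v)$ block, by $F^H(X_{W_v}-X_{V_v})$. By Lemmas~\ref{lem:diss} and~\ref{lem:cea}, the value of $\ell$ drops by $\ell(M_{W_v})-\ell(M_{V_v})$, up to an error of at most
\[
\delta^{-1}\|F\|_F\|X_{W_v}-X_{V_v}\|_F\le\sqrt n\,K^2e_v .
\]
Telescoping and applying Lemma~\ref{lem:count} give
\begin{equation}\label{eq:L1}
\int_{-1}^1|f-f_0|\,d\mu\le\sqrt n\,K^2\nu\sqrt2\sqrt{2/\delta}\,\tau\le\frac{\epsilon^2}{32\Lambda}.
\end{equation}

On a dyadic interval of length $\delta$, all bases are constant. Each $\ell(M_V)$ has derivative of modulus at most $n/\delta$, so $f-f_0$ is $\Lambda$-Lipschitz there. If $|f-f_0|>\epsilon/2$ at some point, then $|f-f_0|>\epsilon/4$ on an interval of length $\epsilon/(4\Lambda)\le\delta/2$. This contradicts \eqref{eq:L1}. Thus $|f-f_0|\le\epsilon/2$ everywhere.

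\emph{Rounding.} To realize \eqref{eq:trunc}, compute $G$ by Lemma~\ref{lem:dense}(b), apply (E2) after scaling, and sort $\Theta$ decreasingly. Let $\theta$ be the sum of its diagonal entries after the first $r$. For the analysis, let $Z$ consist of the first $r$ columns (or all, if there are fewer) of the unitary polar factor of $U$. The bases $V_v,W_v$ are then exactly orthonormal, while the computation uses the corresponding columns of $U$.

If these columns and the rounded products have error at most $\eta_1$, each level multiplies the error in the stored 2DRQs by a constant and adds $O(\eta_1)$. The accumulated error is $n^{O(1)}\eta_1$. Take $\eta_1=(\delta/(28n))^{c_1}\min_v\tau_v^2$ with a large constant $c_1$. Lemma~\ref{lem:dense} and Weyl's inequality then give \eqref{eq:trunc}, and the expansions in line 9 can be made accurate to $\epsilon/(8\nu)$. As $\log(1/\eta_1)=O(L)$, each pair $(v,J)$ costs $\Ot(w^\omega)$. By Lemma~\ref{lem:count}, their total cost is $\Ot(nw^{\omega-1})$.

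\emph{Summation.} At any $\mu$, the $2\nu$ expansions contribute an error of at most $\epsilon/4$. Altogether they contain $\Ot(n/w)\cdot\Ot(w)=\Ot(n)$ terms. Each is a constant or a function $\pm\log(1-\mu d)$ restricted to a dyadic interval. Replace each logarithm by polynomials on its Taylor pieces, with total error at most $\epsilon/4$. Degree $O(\log(n/(\delta\epsilon)))$ suffices, and the coefficients in the variable $\mu$ have polylogarithmic length. Store these polynomials in the binary tree formed by their intervals, the ancestors of these, and siblings. It has depth $O(\log(1/\delta))$ and $\Ot(n)$ nodes. Adding along the paths from the root to the leaves produces $\widetilde f$ in time $\Ot(n)$.
\end{proof}

Let $n_+(H)$ denote the number of positive eigenvalues of a Hermitian matrix $H$.

\begin{theorem}\label{thm:inertia}
Let $A,C$ be Hermitian of norm at most one, given with a tree decomposition of width $w$. In time $\Ot(nw^{\omega-1})$ we can compute an integer step function $\widehat n$ with $\Ot(n)$ steps such that
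\[
n_+(A-\mu C-\epsilon I)\le\widehat n(\mu)\le n_+(A-\mu C+\epsilon I)\qquad\text{for all }\mu\in[-1,1].
\]
\end{theorem}
\begin{proof}
Take the largest power of two $\delta\le\epsilon/(4n)$, and set
\begin{equation}\label{eq:phi}
\phi(\mu)=n-\frac1\pi\imag f(\mu)=\sum_j\Big(1-\frac1\pi\arg(\lambda_j(\mu)+\ii\delta)\Big).
\end{equation}
Each summand lies in $(0,1)$. It is within $\delta/(\pi\epsilon)$ of $1$ if $\lambda_j\ge\epsilon$, and of $0$ if $\lambda_j\le-\epsilon$. Therefore
\begin{equation}\label{eq:sand}
n_+(A-\mu C-\epsilon I)-\tfrac1{12}\le\phi(\mu)\le n_+(A-\mu C+\epsilon I)+\tfrac1{12},
\end{equation}
and any integer at distance less than $11/12$ from $\phi(\mu)$ is a valid $\widehat n(\mu)$.

Theorem~\ref{thm:logdet} gives a real piecewise polynomial $q$ with $|q-\phi|\le1/20$. Let $p\ge1$ bound its degree. On each piece, sample $q$ at $4p^2+1$ equally spaced points. By Markov's inequality for polynomials, the sampled oscillation is at least $3/4$ of the true one. If it is at most $1/5$, let $\widehat n$ be the integer nearest to one of the samples. Then
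\[
|\widehat n-\phi|\le\tfrac12+\tfrac4{15}+\tfrac1{20}<\tfrac{11}{12}
\]
on the piece. Otherwise bisect the piece and repeat.

On a bisected interval, $\phi$ oscillates by at least $1/10$. Since $|\phi'|\le n/\delta$, the interval has length at least $\delta/(10n)$. Moreover, $\det M(\mu)$ has at most $n$ linear factors and no real zero. The argument of each factor varies by at most $\pi$, so $\phi$ has total variation at most $n$. Hence at most $10n$ intervals of each length are bisected, and this stage costs $\Ot(n)$.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Global extrema of eigencurves}

We treat pencils together with their Schur complements, which include transfer functions. Partition $H(\mu)=A-\mu C$ into $2\times2$ blocks and put
\[
S(\mu)=H_{11}(\mu)-H_{12}(\mu)H_{22}(\mu)^{-1}H_{21}(\mu).
\]
If the second block is empty, then $S=H$ and we take $\kappa=1$ below.

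\begin{theorem}\label{thm:opt}
Let $(A,C)$ be as in Theorem~\ref{thm:inertia}, and let $\kappa\ge1$ be a given bound for $\|H_{22}(\mu)^{-1}\|$ on $[-1,1]$. For any index $k$, we can compute $\widehat\mu\in[-1,1]$ and $\widehat\lambda$ with
\begin{equation}\label{eq:encl}
\widehat\lambda-\epsilon\le\lambda_k(S(\widehat\mu))\le\max_{|\mu|\le1}\lambda_k(S(\mu))\le\widehat\lambda
\end{equation}
in time $nw^{\omega-1}\operatorname{polylog}(n\kappa/\epsilon)$. The analogous statement holds for the minimum.
\end{theorem}
\begin{proof}
The number $p=n_+(H_{22}(\mu))$ is constant. Theorem~\ref{thm:inertia} with tolerance $1/(2\kappa)$ determines it. For a level $t$,
\[
H-t\diag(I,0)=T^H\diag(S-tI,H_{22})\,T,\qquad
T=\begin{bmatrix}I&0\\H_{22}^{-1}H_{21}&I\end{bmatrix},
\]
and $\|T^{-1}\|\le3\kappa$. Put $\epsilon_0=\epsilon/3$. A shift of the left side by $\pm\epsilon_0I/(18\kappa^3)$ corresponds to a perturbation of the block diagonal factor of norm at most $\epsilon_0/(2\kappa)$. By Sylvester's law and Weyl's inequality, Theorem~\ref{thm:inertia} thus gives a step function with
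\[
n_+\big(S(\mu)-(t+\epsilon_0)I\big)\le\widehat n(\mu)-p\le n_+\big(S(\mu)-(t-\epsilon_0)I\big).
\]
If $\widehat n(\widehat\mu)-p\ge k$ for some $\widehat\mu$, then $\lambda_k(S(\widehat\mu))>t-\epsilon_0$. Otherwise $\lambda_k(S(\mu))\le t+\epsilon_0$ for every $\mu$.

Since $\|S\|\le6\kappa$, bisection in $t$ finds in $O(\log(\kappa/\epsilon))$ steps a point $\widehat\mu$ and levels with $t_+-t_-\le\epsilon_0$, such that $\lambda_k(S(\widehat\mu))\ge t_--\epsilon_0$ and the maximum is at most $t_++\epsilon_0$. Take $\widehat\lambda=t_++\epsilon_0$. For the minimum, use $-H$ and reverse the index.
\end{proof}

For an interior optimum we can also compute an approximate 2D-eigenvector, whatever the multiplicity of the eigenvalue.

\begin{proposition}\label{prop:vec}
Let $S=H$, and suppose that the maximum of $\lambda_k(\mu)$ on $[-1,1]$ is attained in $[-1/2,1/2]$. In time $\Ot(nw^{\omega-1})$ we can compute $\widehat\mu,\widehat\lambda$ satisfying \eqref{eq:encl} and a nonzero vector whose normalization $\widehat x$ satisfies
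\[
\|(A-\widehat\mu C-\widehat\lambda I)\widehat x\|\le3\epsilon,\qquad|\widehat x^HC\widehat x|\le3\epsilon .
\]
The same holds for minima.
\end{proposition}
\begin{proof}
Apply Theorem~\ref{thm:opt} on $[-1/2,1/2]$ with tolerance $\epsilon^2/4$. For $0\le s\le\epsilon$, put
\[
E(s)=A-(\widehat\mu+s)C-(\widehat\lambda-\epsilon^2/2+\epsilon s)I .
\]
Then $\lambda_k(E(0))\ge\epsilon^2/4$ and $\lambda_k(E(\epsilon))\le-\epsilon^2/2$. Define $\phi$ by \eqref{eq:phi} for $E$, with the largest power of two $\delta\le\epsilon^2/(32n)$. By \eqref{eq:sand} with tolerance $\epsilon^2/8$, it drops by at least $5/6$ on $[0,\epsilon]$. Its mean slope is therefore at most $-5/3$.

We have $|\phi''|\le4n/\delta^2$. Bisect, always keeping the half with the larger computed drop, until the length is at most $\delta^2/(16n)$. Values of $\phi$ with error $\delta^2/(1000n)$ come from Theorem~\ref{thm:logdet}. This yields a point $s$ with $\phi'(s)\le-1$. With $N=E(s)+\ii\delta I$, that inequality reads
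\[
\tr\big(N^{-H}(C+\epsilon I)N^{-1}\big)\ge\pi/\delta .
\]

A real quadratic polynomial in independent random signs is at least its mean with probability at least $e^{-4}/4$ \cite[Theorem~9.24]{OD}. So an expected constant number of solves $Ny\approx g$, with random sign vectors $g$, gives a vector with
\[
y^H(C+\epsilon I)y\ge2/\delta,\qquad\|Ny\|\le2\sqrt n ,
\]
and both inequalities can be checked. Each solve is a block elimination along the dissection tree. By Lemma~\ref{lem:diss}, all Schur complements and inverse pivot blocks have norm $O(1/\delta)$. Errors grow by a factor $\delta^{-O(1)}$ per level, so polylogarithmic precision suffices and the cost is $\Ot(\nu b^\omega)$.

Now $\|y\|^2\ge1/\delta$ and $\|E(s)y\|\le\|Ny\|$. Thus $x_+=y/\|y\|$ satisfies $\|E(s)x_+\|\le\epsilon/2$, and consequently
\[
\|(A-\widehat\mu C-\widehat\lambda I)x_+\|\le2\epsilon,\qquad x_+^HCx_+\ge-\epsilon .
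\]
Using $\widehat\mu-s$ in place of $\widehat\mu+s$ gives $x_-$ with the same residual bound and $x_-^HCx_-\le\epsilon$. If neither vector will do, the two values of the form have opposite signs. As in \cite[Section~5.1]{II}, we then interpolate. Choose the sign of $x_-$ so that $\operatorname{Re}x_+^Hx_-\ge0$. Every vector on the segment between them has norm at least $1/\sqrt2$, and bisection locates a zero of $x^HCx$ on it to the required accuracy. The normalized residual is at most $2\sqrt2\,\epsilon<3\epsilon$.
\end{proof}

By the backward error theorem of \cite[Section~4]{II}, the relative backward error of this triplet is $O(\epsilon/\min\{\|A\|,\|C\|\})$.

\subsection{The distance to instability}

Let $\Ah$ be an $n\times n$ matrix with $\|\Ah\|\le1$, given with a tree decomposition of width $w$ of its symmetrized sparsity graph. We define $\beta=\beta(\Ah)$ by \eqref{eq:beta} whether or not $\Ah$ is stable.

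\begin{theorem}\label{thm:dti}
\begin{itemize}
\item[(a)] In time $\Ot(nw^{\omega-1})$ we can compute $\widehat\beta$ and $\widehat\mu$ with
\[
\widehat\beta-\epsilon\le\beta\le\sigma_{\min}(\Ah-\ii\widehat\mu I)\le\widehat\beta .
\]
\item[(b)] If $\beta>0$, we can compute $\widehat\beta$ with $(1-\epsilon)\widehat\beta\le\beta\le\widehat\beta$, together with the number of eigenvalues of $\Ah$ in the right half plane, in time $nw^{\omega-1}\operatorname{polylog}(n/(\epsilon\beta))$.
\end{itemize}
\end{theorem}
\begin{proof}
For a unit vector $x$, the norm $\|(\Ah-\ii\mu I)x\|$ is least at $\mu=\imag x^H\Ah x$. So the minimum in \eqref{eq:beta} is attained in $[-1,1]$. Write $\mathcal H(N)=\left[\begin{smallmatrix}0&N\\N^H&0\end{smallmatrix}\right]$. The $n$th eigenvalue of the pencil $\mathcal H(\Ah-\ii\mu I)$ is $\sigma_{\min}(\Ah-\ii\mu I)$. Doubling each vertex gives a tree decomposition of width $2w+1$, and Theorem~\ref{thm:opt} proves (a).

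For the relative bound in (b), halve the absolute tolerance until it is at most $\epsilon\widehat\beta$. In particular, we can find $t$ with $\beta/4\le t\le\beta/2$. Every eigenvalue $z$ of $\Ah$ has $|\operatorname{Re}z|\ge\beta$. Since
\[
\int_{\mathbb{R}}\log\frac{a^2+s^2}{c^2+s^2}\,ds=2\pi(|a|-|c|),
\]
the number $n_r$ of eigenvalues in the right half plane satisfies
\begin{equation}\label{eq:jensen}
\int_{\mathbb{R}}\log\frac{|\det(\Ah-tI-\ii\mu I)|^2}{|\det(\Ah-\ii\mu I)|^2}\,d\mu=2\pi t\,(n-2n_r).
\end{equation}
An eigenvalue $z$ contributes at most $3t/(\mu-\imag z)^2$ to the modulus of the integrand. Restricting the integral to $|\mu|\le6n+1$ thus changes it by at most $t$.

On that interval, after scaling, the real part of $\widetilde f$ for either of the two pencils approximates $\sum_j\log(\sigma_j^2+\delta^2)$. Here the $\sigma_j$ are the singular values of $\Ah-\ii\mu I$ or of $\Ah-tI-\ii\mu I$, and all are at least $t$. Dropping $\delta$ changes the sum by at most $n\delta^2/t^2$. Take $\delta$ and the tolerance to be a large fixed power of $t/(2n)$, and integrate the piecewise polynomials. This gives \eqref{eq:jensen} with error at most $2t$, which determines $n_r$.
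\end{proof}

The inequality in (b) is the validation criterion of \cite[Section~5.2]{II}. Part (b) also verifies stability, which is a hypothesis there.

\subsection{The numerical radius and the $H_\infty$ norm}

\begin{theorem}
Let $\Ah$ be as in Theorem~\ref{thm:dti}.
\begin{itemize}
\item[(a)] Its numerical radius can be computed with absolute error $\epsilon$ in time $\Ot(nw^{\omega-1})$.
\item[(b)] Suppose that $\Ah$ is stable. Let $G(s)=\widehat D+\widehat C(sI-\Ah)^{-1}\widehat B$ have at most $w$ inputs and outputs, where $\widehat B,\widehat C,\widehat D$ may be dense and have norm at most one. Then $\sup_{\mu\in\mathbb{R}}\|G(\ii\mu)\|$ can be computed with absolute error $\epsilon$ in time $nw^{\omega-1}\operatorname{polylog}(n/(\epsilon\beta))$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Put $a=1+\ii\mu$ and $z=a/\bar a$. The Hermitian pencil
\[
\begin{bmatrix}0&a\Ah&I\\\bar a\Ah^H&0&-aI\\I&-\bar aI&0\end{bmatrix}
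\]
has width $O(w)$. Its trailing block of order $2n$ has an inverse of norm at most one, and the Schur complement is $z\Ah+\bar z\Ah^H$. As $\mu$ runs through $[-1,1]$, $z$ covers half of the unit circle. The numerical radius is half the larger of the maxima of $\lambda_1$ obtained for $\Ah$ and $-\Ah$. Apply Theorem~\ref{thm:opt}.

(b) For $|\mu|\ge1+4/\epsilon$ we have $\|G(\ii\mu)-\widehat D\|\le\epsilon/4$. Restricting to $|\mu|\le1+4/\epsilon$ thus loses at most $\epsilon/2$. The pencil
\[
\mathcal H\left(\begin{bmatrix}\widehat D&\widehat C\\\widehat B&\Ah-\ii\mu I\end{bmatrix}\right)
\]
has width $O(w)$, as one sees by adding the inputs and outputs to every bag. Its principal block $\mathcal H(\Ah-\ii\mu I)$ has an inverse of norm at most $1/\beta$, and Theorem~\ref{thm:dti}(b) estimates this bound within a factor of two. The Schur complement is $\mathcal H(G(\ii\mu))$, with largest eigenvalue $\|G(\ii\mu)\|$. Scale and apply Theorem~\ref{thm:opt}.
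\end{proof}

\section{Examples}\label{sec:ex}

The following examples are analytical. The first shows why validation is needed, and the other two specialize the cost bound.

\begin{example}\rm
Let $\Ah=\diag\big(-\frac14,\,(2\ii-\frac12)I+N\big)$, where $N$ is the nilpotent Jordan block of order $n-1$. The rightmost eigenvalue is $-1/4$. The DTI algorithm of \cite{II} therefore starts at $(\mu,\lambda)=(0,1/4)$, and its initial triplet solves \eqref{eq:2d} exactly. Yet $(N-\frac12I)^{-1}$ has an entry of modulus $2^{n-1}$, so $\mu=2$ gives $\beta\le2^{1-n}$. A backward error of zero thus says nothing about global optimality.
\end{example}

\begin{example}\rm
The Orr--Sommerfeld matrices tested in \cite{II} are $\Ah_n=L_n^{-1}B_n$, with $L_n$ tridiagonal and $B_n$ pentadiagonal. Although $\Ah_n$ is dense, $\mathcal H(\Ah_n-\ii\mu I)$ is the Schur complement of $\mathcal H(L_n)$ in
\[
\mathcal H\left(\begin{bmatrix}-\ii\mu I&-I\\B_n&L_n\end{bmatrix}\right),
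\]
which has constant bandwidth after interleaving the indices. For a fixed Reynolds number, $\|L_n^{-1}\|\le1$, $\|L_n\|=O(n^2)$ and $\|B_n\|=O(n^4)$. All scale factors are thus polynomial in $n$. Theorem~\ref{thm:opt} encloses $\beta(\Ah_n)$ to accuracy $\epsilon$ in time $n\operatorname{polylog}(n/\epsilon)$.
\end{example}

\begin{example}\rm
The planar separator theorem \cite{LT} provides a tree decomposition of width $O(n^{1/2})$ for every planar graph. A cubic grid has bandwidth $O(n^{2/3})$. Substitution in \eqref{eq:cost} gives the exponents $(\omega+1)/2$ and $(2\omega+1)/3$ listed in the introduction.
\end{example}

\section{Concluding remarks}\label{sec:con}

Multilevel 2D Rayleigh quotients determine the approximate inertia of a sparse Hermitian pencil on a whole interval. This gives globally optimal 2D-eigenvalues and a validated distance to instability, to a prescribed accuracy, in $\Ot(nw^{\omega-1})$ expected bit operations. Our parameters are chosen for the proof, and the hidden logarithmic factors are large. Whether a version with adaptive ranks is competitive in double precision remains to be tested. We also do not know whether the cost for planar graphs can be lowered to that of a single nested dissection factorization.

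\end{document}
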